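# When Plug-in Bias Is Self-Inclusion: One Swap and the Finite-Batch Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Losses that depend on a statistic of the whole batch can give biased minibatch gradients. For batches of $B$ rows out of $n$, Anonymous (2027) showed that the bias is $\rho_B=1/B-1/n$ times the sum of a self-inclusion term and a plug-in term, up to $O(\rho_B^{3/2})$. Their proof uses a second-order Taylor expansion, a combinatorial bound on the fourth moment of the batch mean, and a differentiated remainder. We give a short, self-contained proof that needs none of these. Swapping one row of the batch with one outside it gives an exact formula for self-inclusion. Plug-in bias is the self-inclusion bias of an auxiliary loss, so the same formula covers it. The gradient expansion is then a special case of the objective expansion. The proof applies to every batch size and gives explicit constants.

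## 1 Introduction

Reward normalization, metric surrogates, and risk-adjusted objectives all score a row using an average over its batch. The expected update then depends on how many rows enter that average. Anonymous (2027) quantify this dependence in their Theorem 1 for objectives and Theorem 2 for gradients, and deduce a scaling law for microbatching. They identify two mechanisms. *Self-inclusion* is the influence of a row on the statistic used to score it. *Plug-in bias* comes from evaluating a nonlinear function at a noisy statistic.

Take a batch of 32 rows and trade one of them for a row outside the batch. The statistic moves by $1/32$ of the difference between the two rows, and the new batch has the same distribution as the old one. Comparing the departing row's loss before and after the trade measures self-inclusion. Once averaged, this comparison produces the factor $\rho_B$ exactly.

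We show that this one comparison proves the whole theorem. Because $\rho_B$ appears before any approximation is made, the remainder needs only a further factor $\rho_B^{1/2}$. The standard deviation of the batch mean supplies it. Section 3 states the results, and Appendix C contains the entire proof.

**Related work.** The decomposition and the scaling law are due to Anonymous (2027). Our swap is an exchangeable pair in the sense of Stein (1986). The closest earlier identity is the zero-bias construction of Goldstein & Reinert (1997), which also evaluates a derivative between two samples that differ in one element. For row losses, the swap is the replace-one argument of stability theory (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2010). Our auxiliary loss comes from Hadamard's lemma, and our treatment of gradients is forward-mode differentiation (Griewank & Walther, 2008). These tools are all standard. What we add is the reduction of the full theorem to one first-order identity. Appendix B compares the available proofs.

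**Contributions.**

- **One identity for both mechanisms.** Three substitutions into the swap identity give the variance of the batch mean, the self-inclusion term, and the plug-in term. No higher moment of the batch mean is used.
- **Gradients without a second error analysis.** A directional derivative of a shared-statistic objective is another such objective, so Theorem 2 is an instance of Theorem 1.
- **The full statement.** We keep the $\rho_B^{3/2}$ remainder for all $1\le B\le n$ and add no hypothesis.

## 2 Shared Statistics in a Finite Population

### 2.1 The objective and two batch rules

We follow the notation of Anonymous (2027). Each of $n\ge2$ rows has a vector $m_i(\theta)\in\mathbb R^d$ and a loss $\ell_i(\theta,x)$, where $x\in\mathbb R^d$ is the value of the statistic. The population statistic and objective are

$$a=\frac1n\sum_{i=1}^n m_i,\qquad J=\frac1n\sum_{i=1}^n\ell_i(\theta,a).$$

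Let $S$ and $R$ be independent uniform $B$-element subsets of the rows, and put $a_S=B^{-1}\sum_{i\in S}m_i$. The two batch rules are

$$J_{\rm same}=\frac1B\sum_{i\in S}\ell_i(\theta,a_S),\qquad J_{\rm split}=\frac1B\sum_{i\in S}\ell_i(\theta,a_R).$$

For $e\in\{\mathrm{same},\mathrm{split}\}$, the gradient $g_e=\nabla_\theta J_e$ includes differentiation through the statistic. A plain $\nabla$ always acts on $x$.

Put $\gamma_i=\nabla\ell_i(\theta,a)$, $H_i=\nabla^2\ell_i(\theta,a)$, and $\bar H=n^{-1}\sum_iH_i$. Covariances over rows have denominator $n-1$. The self-inclusion and plug-in coefficients are

$$\beta_{\rm coup}=\operatorname{tr}\operatorname{Cov}(\gamma_i,m_i),\qquad \beta_{\rm plug}=\tfrac12\operatorname{tr}\big(\bar H\operatorname{Cov}(m_i,m_i)\big).\tag{1}$$

We write $\beta_{\rm split}=\beta_{\rm plug}$ and $\beta_{\rm same}=\beta_{\rm coup}+\beta_{\rm plug}$.

### 2.2 Assumptions

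Fix $\theta$, and let $\mathcal D$ be the convex hull of the $m_i$. Vectors carry the Euclidean norm $|\cdot|$, and derivatives carry the operator norm.

**(A) For objectives.** We have $n^{-1}\sum_i|m_i-a|^4\le M^4$. Each $\ell_i(\theta,\cdot)$ is $C^3$ near $\mathcal D$, and its second and third derivatives are bounded by $L$ on $\mathcal D$.

**(B) For gradients.** In addition, each $m_i$ is differentiable with $\|D_\theta m_i\|\le G$. Each $\ell_i$ is jointly $C^4$ near $\{\theta\}\times\mathcal D$, and its derivatives of orders two to four are bounded by $L$ on that set.

The hypotheses of Anonymous (2027) imply these. Their bound on the centered rows $m_i-a$ gives $M$. Their bounds on $D_\theta a$ and on the centered $D_\theta m_i$ give $G$.

## 3 How One Swap Determines the Bias

For functions $h_1,\dots,h_n$ of the statistic, let $h_S$ be their average over $S$ and $\bar h$ their average over all rows. We call

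$$\mathbb E\big[h_S(a_S)-\bar h(a_S)\big]$$

their *self-inclusion gap*. Two examples show why both mechanisms are gaps of this kind.

### 3.1 Warm-up: centering and rescaling

For mean-centered rewards, $m_i=r_i$ and $\ell_i(\theta,x)=-s_i(\theta)(r_i-x)$. Putting row $i$ into the batch in place of row $j$ changes the loss of row $i$ by exactly $s_i(r_i-r_j)/B$. The self-inclusion gap is the average of this change, multiplied by the fraction $1-B/n$ of rows outside the batch. The product is $\rho_B\operatorname{Cov}(s_i,r_i)$.

Now let the $m_i$ be positive numbers and give every row the same loss $1/x$. The bias is entirely plug-in bias. However,

$$\frac1{a_S}-\frac1a=\frac1B\sum_{i\in S}h_i(a_S),\qquad h_i(x)=\frac{a-m_i}{ax},\qquad \bar h=0.$$

So this bias is the self-inclusion gap of the $h_i$. The fundamental theorem of calculus gives such a representation for every smooth loss.

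### 3.2 Both terms from one identity

**Theorem 1 (Objective bias; Anonymous, 2027, with explicit constants).** *Under (A), for every $1\le B\le n$,*

$$\big|\mathbb E J_{\rm split}-J-\rho_B\beta_{\rm plug}\big|\le LM^3\rho_B^{3/2},\tag{2}$$

$$\big|\mathbb E J_{\rm same}-J-\rho_B(\beta_{\rm coup}+\beta_{\rm plug})\big|\le LM^2(M+3)\,\rho_B^{3/2}.\tag{3}$$

The swap writes any self-inclusion gap as $\rho_B$ times an averaged first derivative, taken at a random point near $a$. Moving that point to $a$ gives $\beta_{\rm coup}$ for the row losses and $\beta_{\rm plug}$ for the auxiliary losses.

### 3.3 From objectives to gradients

Theorem 1 concerns only $n$ fixed vectors and $n$ fixed functions. We may therefore apply it to rows that carry both $m_i$ and a directional derivative of $m_i$.

**Theorem 2 (Gradient bias; Anonymous, 2027, with explicit constants).** *Under (A) and (B), for both rules and every $1\le B\le n$,*

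$$\big|\mathbb E g_e-\nabla_\theta(J+\rho_B\beta_e)\big|\le C\rho_B^{3/2},\qquad C=(G+4)L(M+2G)^2(M+2G+3).\tag{4}$$

The function $J+\rho_B\beta_e$ is their effective objective. The estimate is uniform over any set of parameters on which $L$, $M$, and $G$ are uniform.

### 3.4 Splitting a global batch

Partition $S$ uniformly at random into blocks of size $b$. Let $g^{\rm global}_B$ be the same-batch gradient of $S$, and let $g^{\rm micro}_{B,b}$ be the average of the same-batch gradients of the blocks.

**Corollary 1 (Scaling law; Anonymous, 2027).** *Under (A) and (B),*

$$\Big|\mathbb E\big[g^{\rm micro}_{B,b}-g^{\rm global}_B\big]-\Big(\frac1b-\frac1B\Big)\nabla_\theta\beta_{\rm same}\Big|\le2C\rho_b^{3/2}.$$

*If the losses do not depend on the statistic, the two gradients agree on every draw.*

## 4 Discussion

The distinction between the two mechanisms still matters in practice, since sample splitting removes only one of them. For the proof, they are the same quantity evaluated on two families of functions. The argument also yields exact formulas for both at every batch size below $n$, Equations 8 and 9. The full remainder is the cost of replacing a random point by $a$ in those formulas.

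The exponent $3/2$ cannot be raised uniformly in $n$ and $B$ (Appendix C.1). Like the original theorem, our argument assumes uniform sampling, which is what makes the swap symmetric.

## AI Use Statement

This note was written by an AI model. The proofs have not been refereed or checked by a proof assistant.

## Reproducibility Statement

Section 2 gives all assumptions. Appendix C uses only elementary calculus, convexity, and Hölder's inequality. It invokes no result from the references.

## References

Anonymous. When microbatching changes the training rule: Statistic scope and gradient bias. Under review at ICLR, 2027.

Rémi Bardenet and Odalric-Ambrym Maillard. Concentration inequalities for sampling without replacement. *Bernoulli*, 21(3):1361–1385, 2015.

Olivier Bousquet and André Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

Sourav Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138:305–321, 2007.

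Isidoro P. David and B. V. Sukhatme. On the bias and mean square error of the ratio estimator. *Journal of the American Statistical Association*, 69:464–466, 1974.

Larry Goldstein and Gesine Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability*, 7(4):935–952, 1997.

Andreas Griewank and Andrea Walther. *Evaluating Derivatives*. SIAM, second edition, 2008.

H. O. Hartley and A. Ross. Unbiased ratio estimators. *Nature*, 174:270–271, 1954.

Nikhil Nayak et al. Correcting stochastic update bias in preconditioned language model optimizers. *arXiv:2605.20756*, 2026.

Robert J. Serfling. Probability inequalities for the sum in sampling without replacement. *Annals of Statistics*, 2(1):39–48, 1974.

Shai Shalev-Shwartz, Ohad Shamir, Nathan Srebro, and Karthik Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11:2635–2670, 2010.

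Uri Sherman, Tomer Koren, and Yishay Mansour. Optimal rates for random order online optimization. *arXiv:2106.15207*, 2021.

Dogyoon Song. Design-based finite-sample analysis for regression adjustment. In *International Conference on Artificial Intelligence and Statistics*, 2026. arXiv:2511.15161.

Charles Stein. *Approximate Computation of Expectations*. Institute of Mathematical Statistics, 1986.

## A Notation

| Symbol | Meaning |
|---|---|
| $h_S$, $\bar h$ | averages of row functions over the batch and the population |
| $I$, $I'$, $S'$ | outgoing row, incoming row, and batch after the swap |
| $\delta$, $X$ | $m_I-m_{I'}$; a uniform point between $a_{S'}$ and $a_S$ |
| $\lVert Z\rVert_q$ | $(\mathbb E\lvert Z\rvert^q)^{1/q}$ |
| $\dot f$ | total derivative of $f$ along a fixed parameter direction |

## B Related Work on Bias Expansions and Swap Arguments

Finite-population bias expansions are classical for the ratio estimator. David & Sukhatme (1974) bound the error of the usual approximation. Hartley & Ross (1954) write the bias exactly as a covariance, which anticipates our reciprocal example. For preconditioned optimizers, Nayak et al. (2026) separate a coupling bias from a nonlinear bias and treat the latter by the delta method.

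Swap arguments are also established for sampling without replacement. When $d=1$ and $h_i(x)=(m_i-a)f(x)$, our Equation 5 is the zero-bias identity of Goldstein & Reinert (1997, Section 4), written without their change of measure. They use it for normal approximation. Sherman et al. (2021) relate stability to generalization without replacement. Song (2026) uses the same one-row swap to bound the bias of regression adjustment.

The only earlier proof of Theorems 1 and 2 that we know is that of Anonymous (2027). Its fourth-moment count could be replaced by a tail bound (Serfling, 1974; Bardenet & Maillard, 2015) or by an exchangeable-pair moment inequality (Chatterjee, 2007, Theorem 1.5). That shortens one step and leaves the others in place, as Table 1 shows. Moment bounds for independent sampling would not suffice. They give a remainder of order $B^{-3/2}$, whereas the theorem requires order $n^{-3}$ at $B=n-1$.

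*Table 1: What each proof requires.*

| Proof | Sampling input | Objective step | Gradient step |
|---|---|---|---|
| Anonymous (2027) | covariance identity; fourth moment by index collisions; third and joint moments | second-order expansion, with a random-Hessian term and a cubic remainder | differentiate the remainder and bound three kinds of terms |
| Same, quoting an inequality | covariance identity; a tail or moment theorem; third and joint moments | as above | as above |
| **This note** | **swap identity** | **substitution and a Lipschitz bound** | **apply Theorem 1** |

## C Proofs for Section 3

If $B=n$, both rules equal $J$ and both theorems are trivial. So let $B<n$, write $\rho=\rho_B$, and suppress $\theta$ until the proof of Theorem 2.

**Swap identity.** Given $S$, choose $I\in S$ and $I'\notin S$ uniformly and independently. Let $S'$ be $S$ with $I$ replaced by $I'$. Put $\delta=m_I-m_{I'}$, so that $a_S-a_{S'}=\delta/B$. Let $X=Ua_S+(1-U)a_{S'}$, where $U$ is an independent uniform variable on $[0,1]$.

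For any $C^1$ functions $h_1,\dots,h_n$ near $\mathcal D$,

$$\begin{aligned}
\mathbb E\big[h_S(a_S)-\bar h(a_S)\big]
&=B\rho\;\mathbb E\big[h_I(a_S)-h_{I'}(a_S)\big]\\
&=B\rho\;\mathbb E\big[h_I(a_S)-h_I(a_{S'})\big]\\
&=\rho\;\mathbb E\big[\nabla h_I(X)\cdot\delta\big].
\end{aligned}\tag{5}$$

The first line uses $h_S-\bar h=(1-B/n)(h_S-h_{S^c})$. The second holds because the triple $(S,I,I')$ is uniform and $(S,I,I')\mapsto(S',I',I)$ is an involution. The third is the fundamental theorem of calculus.

Since $(I,I')$ is a uniform pair of distinct rows, $\mathbb E[\delta\mid I]=\frac n{n-1}(m_I-a)$. Hence, for fixed vectors $c_1,\dots,c_n$,

$$\mathbb E[c_I\cdot\delta]=\operatorname{tr}\operatorname{Cov}(c_i,m_i).\tag{6}$$

**Theorem 1.** Translate the statistic so that $a=0$. Then $J=\bar\ell(0)$, $\|m_I\|_4\le M$, and $\|\delta\|_4\le2M$. Since $R$ is an independent copy of $S$, we have $\mathbb EJ_{\rm split}=\mathbb E\,\bar\ell(a_S)$. We apply (5) three times.

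*Variance.* Take $h_i(x)=m_i\cdot x$. By (5) and (6), $\mathbb E|a_S|^2=\rho\operatorname{tr}\operatorname{Cov}(m_i,m_i)\le2M^2\rho$. As $S'$ has the same law as $S$, convexity gives

$$\|X\|_2\le M\sqrt{2\rho}.\tag{7}$$

*Self-inclusion.* Take $h_i=\ell_i$. Then

$$\mathbb EJ_{\rm same}-\mathbb EJ_{\rm split}=\rho\;\mathbb E\big[\nabla\ell_I(X)\cdot\delta\big].\tag{8}$$

With $0$ in place of $X$, the expectation on the right is $\beta_{\rm coup}$, by (6). By Cauchy–Schwarz and (7), this replacement changes it by at most

$$L\,\|X\|_2\|\delta\|_2\le3LM^2\sqrt\rho.$$

*Plug-in.* Take $h_i(x)=\int_0^1m_i\cdot\nabla\bar\ell(tx)\,dt$. Then $\bar h=0$ and $h_S(a_S)=\bar\ell(a_S)-\bar\ell(0)$, so

$$\mathbb EJ_{\rm split}-J=\rho\;\mathbb E\int_0^1t\,\big(\nabla^2\bar\ell(tX)\,m_I\big)\cdot\delta\;dt.\tag{9}$$

With $0$ in place of $X$, the expectation on the right is $\frac12\mathbb E[(\bar Hm_I)\cdot\delta]=\beta_{\rm plug}$, by (6). By Hölder's inequality and (7), this replacement changes it by at most

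$$L\,\|X\|_2\|m_I\|_4\|\delta\|_4\int_0^1t^2\,dt\le LM^3\sqrt\rho.$$

Thus (9) gives (2), and adding (8) gives (3). ∎

**Theorem 2.** Fix a unit vector $v$ in parameter space, and let a dot denote the total derivative along $v$. Define rows with a statistic in $\mathbb R^{2d}$ by

$$\tilde m_i=(m_i,\dot m_i),\qquad \tilde\ell_i(x,y)=v\cdot\partial_\theta\ell_i(\theta,x)+y\cdot\nabla\ell_i(\theta,x).$$

Tildes mark quantities built from these rows. By the chain rule, $\tilde J=\dot J$, and $\tilde J_e=v\cdot g_e$ on every draw. At the new population statistic $(a,\dot a)$, the gradient and Hessian of $\tilde\ell_i$ are

$$\tilde\gamma_i=(\dot\gamma_i,\gamma_i),\qquad \tilde H_i=\begin{pmatrix}\dot H_i&H_i\\H_i&0\end{pmatrix}.$$

Substituting into (1) and using the product rule gives

$$\begin{aligned}
\tilde\beta_{\rm coup}&=\operatorname{tr}\operatorname{Cov}(\dot\gamma_i,m_i)+\operatorname{tr}\operatorname{Cov}(\gamma_i,\dot m_i)=\dot\beta_{\rm coup},\\
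\tilde\beta_{\rm plug}&=\tfrac12\operatorname{tr}\big(\dot{\bar H}\operatorname{Cov}(m_i,m_i)+\bar H\operatorname{Cov}(\dot m_i,m_i)+\bar H\operatorname{Cov}(m_i,\dot m_i)\big)=\dot\beta_{\rm plug}.
\end{aligned}$$

It remains to check (A) for the new rows. Since $|\dot m_i|\le G$, we may take $\tilde M=M+2G$. On the convex hull of the $\tilde m_i$ we have $x\in\mathcal D$ and $|y|\le G$. A $k$th derivative of $\tilde\ell_i(x,y)=D\ell_i(\theta,x)[(v,y)]$ is a sum of one term in $D^{k+1}\ell_i$, of norm at most $(1+G)L$, and $k$ terms in $D^k\ell_i$, each of norm at most $L$. Only $k=2,3$ are needed, so we may take $\tilde L=(G+4)L$.

Theorem 1 for the new rows now gives

$$\big|v\cdot\big(\mathbb Eg_e-\nabla_\theta J-\rho\nabla_\theta\beta_e\big)\big|\le\tilde L\tilde M^2(\tilde M+3)\,\rho^{3/2}=C\rho^{3/2}.$$

Taking the supremum over $v$ proves (4). ∎

**Corollary 1.** Each block is a uniform $b$-element subset of the population. Hence $\mathbb Eg^{\rm micro}_{B,b}$ is the expected same-batch gradient at size $b$. Subtract the expansions (4) at sizes $b$ and $B$, using $\rho_b-\rho_B=1/b-1/B$ and $\rho_B\le\rho_b$. If the losses do not depend on the statistic, both gradients equal $B^{-1}\sum_{i\in S}\nabla_\theta\ell_i$. ∎

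### C.1 The exponent is sharp

Let $n$ be a multiple of 3. Give a third of the rows $m_i=2$ and the rest $m_i=-1$, and take $\ell_i(x)=x^3$. Then $a=J=\beta_{\rm coup}=\beta_{\rm plug}=0$, and (A) holds with $M=2$ and $L=12$ for every $n$. At $B=n-1$ we have $a_S=-m_{I'}/(n-1)$ and $\rho_B=1/(n(n-1))$. Therefore, for both rules,

$$|\mathbb EJ_e-J-\rho_B\beta_e|=\frac2{(n-1)^3}\ge2\rho_B^{3/2}.$$
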